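\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\ED}{\mathrm{ED}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\done}{\hfill$\diamond$\medskip}

\title{Coalitional Manipulability and the Distance to\\ the Shapley Value in Random Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Shapley value, a coalition gains nothing by reallocating worth internally. We determine how much it gains under other rules. Suppose that each unit of surplus is created by an independently drawn team of at most $k$ players, and that no player takes part with probability above $1/(4k)$. For every efficient rule, the root-mean-square gain from one random reallocation then equals, up to factors depending only on $k$, the rule's distance from the affine combinations of the Shapley value and equal division, supplemented by bilateral transfers. For anonymous rules and symmetrically drawn teams among $n\ge 6k$ players, the transfers vanish and the optimal factor bounding distance by gain is of order $k\,e^{\Theta(k^2/n)}$. For games whose synergies are independent, symmetrically distributed and involve at most $k$ players, we obtain robust versions of the characterizations of Young and of Basteck and Huettner. In particular, if $n\ge3$ and no coalition can gain more than $\varepsilon$, then an efficient and anonymous rule with the null player property is within root-mean-square distance $135k\varepsilon$ of the Shapley value on such games, provided they are monotone and have a fixed positive total worth.
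\end{abstract}

\section{Introduction}

Allocation rules for coalitional games divide costs, credit advertising channels for sales, and rank the inputs of prediction models. Those who supply the data often have a stake in the outcome. \citet{BH} use this observation to justify the Shapley value. They call a rule \emph{reallocation-proof} if no coalition can raise its total payoff by moving worth among its own subcoalitions. Together with a monotonicity requirement, this property replaces additivity in the characterization of \citet{Shapley}.

A characterization of this kind says that a competing rule can be manipulated in some game, in some way, by some amount. The game could be exceptional, the manipulation hard to find, and the amount negligible. In that case, the strategic argument for the Shapley value would carry little weight. The existing proofs do not exclude this possibility. Following \citet{Young}, they proceed by induction on the number of nonzero dividends, which can be exponential in the number of players, and errors may multiply at each step.

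In this paper, we measure manipulability by a simple experiment. A game is drawn at random, a coalition is drawn at random, and the coalition replaces its internal records by fresh random ones without looking at the rule. In our main model, the game consists of $m$ units of surplus, each created by an independently drawn team of at most $k$ of the $n$ players. This is the attribution game of online advertising \citep{Zhao}, with a random sample of customers.

Our main result assumes that any two possible teams are avoided by a third with probability at least $q>0$. It states that, for every efficient rule, the following two quantities agree up to factors that depend only on $k$ and $q$:
\begin{itemize}
\item the root-mean-square gain of the coalition in the experiment;
\item the root-mean-square distance of the rule from the class of affine combinations of the Shapley value and equal division, supplemented by \emph{bilateral transfers}. A bilateral transfer depends only on the surplus that its two parties create together.
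\end{itemize}
The factors depend neither on $n$ nor on $m$, and the rule need not be linear, continuous, monotonic or symmetric. If no player takes part with probability above $1/(4k)$, the distance is at most $54k$ times the gain. A rule that is far from the class is therefore exploited even by a coalition that acts blindly.

If the rule is anonymous and teams are drawn symmetrically, the transfers disappear. For $k\le n/6$, we then find that the optimal factor is of order $k\,e^{\Theta(k^2/n)}$. It is polynomial in $n$ exactly when $k=O(\sqrt{n\log n})$.

We next turn to games with independent and symmetrically distributed synergies. For efficient, anonymous and translation covariant rules, the distance from the Shapley value itself is at most $10k$ times the gain, whatever the size of $k$. We deduce a robust form of the theorem of Basteck and Huettner for anonymous rules and games of nonzero total worth, in which coalitions may gain up to $\varepsilon$.

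The closest earlier results are exact. \citet{CH} characterize the convex combinations of the Shapley value and equal division \citep{Joosten} by weak monotonicity. \citet{GMS} obtain all affine combinations from efficiency, symmetry, linearity and an invariance axiom that, for efficient rules, amounts to reallocation-proofness. The question we ask, and the idea of a random manipulation, come from the quantitative Gibbard--Satterthwaite theorems in voting \citep{FKKN,IKM,MR}. We know of no earlier counterpart for coalitional games. The use of orthogonal expansions to make an axiomatic result quantitative follows \citet{Kalai}. Our expansion is that of \citet{Hoeffding} and \citet{ES}. The main difficulty is that reallocations preserve the total worth, so the conditional expectations attached to different players do not commute. A similar obstacle arises in the spectral gap problem of \citet{CCL}. We overcome it by an induction over units of surplus (Lemma~\ref{lem.split}).

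Section~\ref{sec.problem} gives an example and the definitions. Section~\ref{sec.main} contains the main result and its sharpness. Section~\ref{sec.compare} relates it to the two characterizations, and Section~\ref{sec.end} concludes. Proofs and counterexamples are collected in the appendix.

\section{Problem formulation}\label{sec.problem}

\subsection{Example with Three Channels}

A firm advertises through channels $1$, $2$ and $3$ and records twelve sales. Six customers saw only channel $1$, and six saw channels $1$ and $3$. The Shapley value splits each sale equally among the channels involved and pays $(9,0,3)$. A rule that pays in proportion to the number of customers reached gives $(8,0,4)$.

Suppose that channels $1$ and $2$ book the first six sales as joint sales. Nothing changes in the records of channel $3$. Both rules now pay $(6,3,3)$. The coalition $\{1,2\}$ has gained one unit under the proportional rule and nothing under the Shapley value.

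Some departures from the Shapley value create no such opportunity. One may mix it with equal division. One may also let channel $3$ pay channel $1$ a fee that depends, in any way, on the sales in which both took part. Under the assumptions of our main theorem, these are the only safe departures, and any other departure is manipulable in proportion to its size.

\subsection{Basic definitions}

Let $N=\{1,\dots,n\}$. A game is a map $v:2^N\to\R$ with $v(\emptyset)=0$. It can be written uniquely as $v=\sum_{T\ne\emptyset}d^v(T)u_T$, where $u_T(S)=\one[T\subseteq S]$. The numbers $d^v(T)$ are the \emph{dividends}, and those with $|T|\ge2$ are called \emph{synergies}. The domain $\V$ is either the set of all games or the set of superadditive games. For $x\in\R^n$, we write $x_S=\sum_{i\in S}x_i$ and $(v+x)(S)=v(S)+x_S$.

An allocation rule is a map $\varphi:\V\to\R^n$. The Shapley value, equal division and their affine combinations are
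\[
\Sh_i(v)=\sum_{T\ni i}\frac{d^v(T)}{|T|},\qquad \ED_i(v)=\frac{v(N)}{n},\qquad \Sh^\alpha=\alpha\,\Sh+(1-\alpha)\ED\quad(\alpha\in\R).
\]

\noindent\textbf{Efficiency, E.} $\varphi_N(v)=v(N)$ for all $v\in\V$.

\smallskip\noindent\textbf{Anonymity, An.} $\varphi_{\sigma i}(\sigma v)=\varphi_i(v)$ for all $v\in\V$, $i\in N$ and permutations $\sigma$ of $N$, where $(\sigma v)(\sigma S)=v(S)$.

\smallskip\noindent\textbf{Null Player, N.} $\varphi_i(v)=0$ whenever $d^v(T)=0$ for all $T\ni i$.

\smallskip\noindent\textbf{Translation Covariance, TC.} $\varphi(v+x)=\varphi(v)+x$ for all $v\in\V$ and $x\in\R^n$.

\smallskip
A game $w$ arises from $v$ by an \emph{internal reallocation} of $M\subseteq N$ if $w(M)=v(M)$ and $d^w(T)=d^v(T)$ for all $T\not\subseteq M$. This is the dividend form of the definition in \citet{BH}.

\smallskip\noindent\textbf{Reallocation-proofness, R.} $\varphi_M(w)\le\varphi_M(v)$ whenever $w\in\V$ arises from $v\in\V$ by an internal reallocation of $M$.

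\smallskip
Let $\mathcal I$ be the class of rules of the form
\[
\chi_i(v)=\Sh^\alpha_i(v)+\sum_{j\ne i}\tau_{ij}(v),
\]
where $\tau_{ij}=-\tau_{ji}$ is any function of the dividends $(d^v(T))_{T\supseteq\{i,j\}}$. These rules are efficient. They are also reallocation-proof, since an internal reallocation leaves the payoff of every outsider unchanged.

\subsection{Measuring manipulability}

Let $\pi$ be a probability distribution on the nonempty coalitions of size at most $k$. We call the coalitions in its support \emph{teams}. Draw $T_1,\dots,T_m$ independently from $\pi$ and set
\[
v=u_{T_1}+\dots+u_{T_m}.
\]
This game is superadditive, and $v(N)=m$. For $T$ drawn from $\pi$, put
\[
p=\max_{j\in N}\Pr[j\in T],\qquad q=\min_{\text{teams }S,S'}\Pr[T\cap(S\cup S')=\emptyset].
\]
We call $\pi$ \emph{symmetric} if $\pi(T)$ depends only on $|T|$.

\smallskip\noindent\textbf{Random reallocation.} Each player becomes an outsider independently with probability $\theta=1/(4k)$. Let $O$ be the set of outsiders and $M=N\setminus O$. Every $T_t\subseteq M$ is replaced by an independent draw from $\pi$ conditioned on lying in $M$. Call the resulting game $w$.

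\smallskip
This is an internal reallocation of $M$, and $w$ has the same distribution as $v$. The coalition gains $\Gamma=\varphi_M(w)-\varphi_M(v)$. We define the \emph{manipulability} of $\varphi$ and the distance between rules by
\[
\mu(\varphi)=\bigl(\E\max\{\Gamma,0\}^2\bigr)^{1/2},\qquad
\|\varphi-\chi\|=\Bigl(\E\sum_{i\in N}\bigl(\varphi_i(v)-\chi_i(v)\bigr)^2\Bigr)^{1/2},
\]
and we let $\dist(\varphi,\mathcal I)=\inf_{\chi\in\mathcal I}\|\varphi-\chi\|$. The distance adds up the squared deviations of all $n$ players, whereas $\mu$ refers to a single attempt by a single coalition.

\section{Manipulability is equivalent to distance}\label{sec.main}

Our main result requires nothing of the rule except efficiency.

\begin{theorem}\label{thm.main}
Let $q>0$ and $m\ge1$. Every rule $\varphi$ that satisfies efficiency (\textbf{E}) obeys
\[
2\sqrt k\,\mu(\varphi)\ \le\ \dist(\varphi,\mathcal I)\ \le\ K\mu(\varphi),
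\]
where one may take
\begin{itemize}
\item[(a)] $K=20k\,q^{-1-k/2}$ in general;
\item[(b)] $K=54k$ if $p\le 1/(4k)$;
\item[(c)] $K=24k\,e^{5k^2/n}$ if $\pi$ is symmetric and $k\le n/6$.
\end{itemize}
If $\pi$ is symmetric and $\varphi$ also satisfies anonymity (\textbf{An}), then
$\dist(\varphi,\mathcal I)=\min_{\alpha\in\R}\|\varphi-\Sh^\alpha\|$.
\end{theorem}

In cases (b) and (c), the condition $q>0$ holds automatically. The case $\mu(\varphi)=0$ is already a characterization without symmetry: an efficient and reallocation-proof rule agrees with a member of $\mathcal I$ on all games that the model generates.

The two inequalities also hold if a fixed game $v^0\in\V$ is added to $v$ and $w$. To see this, apply the theorem to $\varphi(v^0+\cdot)-\Sh(v^0)$ and note that constant payments summing to zero are bilateral transfers. The theorem thus covers perturbations of an arbitrary game by sampling noise.

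A mean square could be driven by rare events. The next statement rules this out for rules on which a single unit of surplus has a bounded effect. The natural scale for the distance is then $\sqrt m$, the scale of the sampling noise.

\begin{corollary}\label{cor.prob}
In the setting of Theorem~\ref{thm.main}, suppose that replacing one $T_t$ by another team changes no coalition's total payoff by more than $L>0$. If $\dist(\varphi,\mathcal I)\ge\delta L\sqrt m$ with $\delta>0$, then
\[
\Pr\Bigl[\Gamma\ge \frac{\delta L\sqrt m}{K}\Bigr]\ \ge\ \frac{\delta^4}{32K^4}.
\]
\end{corollary}

In case (b), the bound on the success probability is the same for every number of players and every sample size. Neither the factor $k$ nor the exponential in case (c) can be avoided.

\begin{theorem}\label{thm.sharp}
Let $k\le n/6$ and $m\ge2$, and let $\pi$ be uniform on the coalitions of size $k$. There is a rule satisfying \textbf{E} and \textbf{An} with $\dist(\varphi,\mathcal I)>0$ and
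\[
\dist(\varphi,\mathcal I)\ \ge\ 2k\,e^{k^2/(4n)}\mu(\varphi).
\]
\end{theorem}

For $k\le n/6$, the optimal factor in the symmetric model is therefore polynomial in $n$ if and only if $k=O(\sqrt{n\log n})$. The rule behind Theorem~\ref{thm.sharp} takes each pair of teams, pays a bonus to the players they share, and finances the bonuses by a uniform levy. A coalition can affect outsiders only through the levy, that is, through the number of disjoint pairs of teams. When $k$ is much larger than $\sqrt n$, disjoint pairs are exponentially rare.

\section{Comparison to the characterizations of Young and of Basteck and Huettner}\label{sec.compare}

The characterizations of \citet{Young} and \citet{BH} select the Shapley value alone. To make them quantitative, we use a second model, in which dividends may have any sign and size.

Let $2\le k\le n$. A random game $v$ taking finitely many values in $\V$ has \emph{independent synergies of order $k$} if its synergies are independent, the distribution of $d^v(T)$ depends only on $|T|$ for $|T|\ge2$, and $d^v(T)=0$ for $|T|>k$. The dividends of singletons are unrestricted and may depend on the synergies.

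In a random reallocation, $M$ is drawn as before. It redraws the synergies of its subcoalitions and offsets the net change in the singleton dividend of one member. We define $\mu$ and $\|\cdot\|$ as above.

\begin{theorem}\label{thm.young}
Let $v$ have independent synergies of order $k$. Every rule satisfying efficiency (\textbf{E}), anonymity (\textbf{An}) and translation covariance (\textbf{TC}) obeys
\[
2\sqrt k\,\mu(\varphi)\ \le\ \|\varphi-\Sh\|\ \le\ 10k\,\mu(\varphi).
\]
\end{theorem}

Under \textbf{E} and \textbf{TC}, reallocation-proofness says that a player's payoff depends only on the dividends of the coalitions containing this player. This is Young's marginality, so Theorem~\ref{thm.young} is a quantitative form of his theorem. It applies, for instance, to the prenucleolus and to equal surplus division. In contrast to Theorem~\ref{thm.sharp}, the factor remains linear up to $k=n$.

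Basteck and Huettner do not assume translation covariance. They use the null player property and weak coalitional monotonicity \citep{Zhou}, which says that a coalition cannot profit from a reduction of its own worth alone. We relax their two strategic requirements together.

\smallskip\noindent\textbf{$\varepsilon$-Immunity.} For all $v,w\in\V$ and $M\subseteq N$, we have $\varphi_M(w)\le\varphi_M(v)+\varepsilon$ whenever $w$ arises from $v$ by an internal reallocation of $M$, or by lowering $v(M)$ and keeping all other worths fixed.

\begin{theorem}\label{thm.eps}
Let $n\ge3$ and $\varepsilon\ge0$. Let $\varphi$ satisfy efficiency (\textbf{E}), anonymity (\textbf{An}), null player (\textbf{N}) and $\varepsilon$-immunity. If $v$ has independent synergies of order $k$ and $v(N)$ equals a constant $c\ne0$, then
\[
\|\varphi-\Sh\|\ \le\ 125k\,\varepsilon+20\varepsilon\,\frac{\|\Sh-\ED\|}{|c|}.
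\]
If $v$ is moreover always monotone, then $\|\varphi-\Sh\|\le135k\,\varepsilon$.
\end{theorem}

On the domain of all games, every game with nonzero total worth occurs with positive probability in such a model with $k=n$. For $\varepsilon=0$, we therefore recover the theorem of Basteck and Huettner for anonymous rules and these games. The restriction $c\ne0$ is necessary even for $\varepsilon=0$, and it is also needed in their statement (see \ref{sec.counter}).

\section{Concluding Remarks}\label{sec.end}

In the random games studied here, the strategic case for the Shapley value survives when immunity is only approximate. With small teams and no dominant player, an efficient rule is nearly safe from random reallocation precisely when it is near an affine combination of the Shapley value and equal division, up to bilateral transfers. This also yields a way to audit a rule given as a black box. Each draw of $\Gamma$ requires two evaluations of the rule, and the resulting estimate of $\mu$ bounds the distance from $\mathcal I$ on both sides.

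Our bounds concern mean squares and use independence. They do not control the deviation in each single game with the same constants. Where we impose a symmetry condition, it is anonymity, which is stronger than equal treatment of interchangeable players. Finally, the manipulating coalition is large. The optimal bounds for small coalitions remain to be determined.

\appendix
\section{Appendix}

\subsection{Additional Notation}

We omit braces around singletons. Let $T,T'$ be independent draws from $\pi$. Put $q_B=\Pr[T\cap B=\emptyset]$ and $\rho=1-p$. Then $q_j\ge\rho\ge q$ for every player $j$, and $q_A\ge q$ for every subset $A$ of a team. Note that $q<1$.

Let $\mathcal L=L^2(\pi)$. For $B\subseteq N$, let $P_B$ be the orthogonal projection that leaves a function unchanged on teams meeting $B$ and replaces it by its conditional mean on teams avoiding $B$. Thus $P_\emptyset$ is the expectation, and $\ran P_B\subseteq\ran P_{B'}$ for $B\subseteq B'$. If $q_B>0$, every function $f$ with values in a Euclidean space satisfies
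\begin{equation}\label{eq.var}
\|(I-P_B)f\|^2=\frac1{2q_B}\,\E\Bigl[\one[(T\cup T')\cap B=\emptyset]\,\|f(T)-f(T')\|^2\Bigr].
\end{equation}
If $q_B=0$, both the left side and the expectation vanish. On $\mathcal L^{\otimes\ell}$, the space of functions of $\ell$ independent teams, we write $Q_B=P_B^{\otimes\ell}$. For $\ell=0$, this is the identity on $\R$.

We use two facts about the outsiders. First, let $x_1,\dots,x_n$ be vectors with sum zero, let $U\subseteq N$, and put $R=O\setminus U$. Then
\begin{equation}\label{eq.bern}
\E\|x_R\|^2=\theta(1-\theta)\sum_{j\notin U}\|x_j\|^2+\theta^2\|x_U\|^2 .
\end{equation}
Second, let $|U|\le k$ and $R=O\setminus U$. Every nonnegative function $h$ satisfies
\begin{equation}\label{eq.add}
\sum_{j\in U}\E\bigl[h(R)+h(R\cup j)\bigr]\le\frac{16k}3\,\E h(O).
\end{equation}
Indeed, $O\cap U$ is independent of $R$. It is empty with probability at least $3/4\ge 3\theta|U|/4$, and it equals a given singleton of $U$ with probability at least $3\theta/4$.

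In the team model, we regard a rule as a function of $(T_1,\dots,T_m)$. Given $O$ and the teams meeting $O$, the games $v$ and $w$ are independent and identically distributed. Hence $\Gamma$ is symmetric about zero. By efficiency, $\Gamma=\varphi_O(v)-\varphi_O(w)$, so
\begin{equation}\label{eq.mu}
\mu(\varphi)^2=\tfrac12\E\Gamma^2=\E_O\bigl\|(I-P_O^{\otimes m})\varphi_O\bigr\|^2 .
\end{equation}
We use the last expression to define $\mu$ for every $\R^n$-valued function of $(T_1,\dots,T_m)$.

For $D\subseteq\{1,\dots,m\}$, let $\Pi_D$ apply $I-P_\emptyset$ in the coordinates in $D$ and $P_\emptyset$ in the others. These are the Hoeffding projections. They are mutually orthogonal, sum to the identity, and commute with each $P_O^{\otimes m}$. Therefore
\begin{equation}\label{eq.sum}
\mu(\varphi)^2=\sum_D\mu(\Pi_D\varphi)^2 .
\end{equation}

A function of several teams is \emph{$ij$-local} if it is unchanged whenever a team not containing $\{i,j\}$ is replaced by another such team. Let $\mathcal Z$ be the linear space of functions $z$ of $(T_1,\dots,T_m)$ with $z_i=\sum_{j\ne i}\tau_{ij}$, where $\tau_{ij}=-\tau_{ji}$ is $ij$-local. Averaging over a coordinate preserves locality, so $\Pi_D\mathcal Z\subseteq\mathcal Z$. Every constant vector $x$ with sum zero lies in $\mathcal Z$, with $\tau_{ij}=(x_i-x_j)/n$.

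\subsection{Proofs}

\subsubsection{Four lemmas}

\begin{lemma}\label{lem.block}
Let $q_B>0$. Let $R$ be a random set with $\Pr[R\cap(S\cup S')=\emptyset]\ge\eta$ for all teams $S,S'$. For all $\ell\ge0$ and $f\in\mathcal L^{\otimes\ell}$,
\[
\E_R\|(I-Q_{B\cup R})f\|^2\ge\eta\,\|(I-Q_B)f\|^2 .
\]
\end{lemma}

For $\ell=1$, this follows from (\ref{eq.var}) and $q_{B\cup R}\le q_B$. Thus $\E_RP_{B\cup R}\le(1-\eta)I$ on $\ker P_B$. For general $\ell$, decompose $\mathcal L^{\otimes\ell}$ orthogonally into tensor products whose factors are $\ran P_B$ or $\ker P_B$. Each summand is invariant under $Q_{B\cup R}$. On $(\ran P_B)^{\otimes\ell}$, both sides vanish. On any other summand, $Q_B=0$, and $Q_{B\cup R}$ is dominated by $P_{B\cup R}$ acting on a single factor $\ker P_B$. Its expectation there is at most $(1-\eta)I$. \done

The next lemma is the central step. It splits a sum of payoffs, each depending only on one player's teams, into terms that are not much larger than the sum. Call $1=\gamma_1>\dots>\gamma_k>0$ \emph{admissible} if every subset $A$ of a team with $s=|A|\ge2$ satisfies
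\begin{equation}\label{eq.adm}
\sum_{x=1}^{s-1}\Pr\bigl[|T\cap A|=x\bigr]\frac{\gamma_s}{\gamma_x-\gamma_s}\le q_A .
\end{equation}
Let $W_A^\ell=\sum_{j\in A}\ran Q_j\subseteq\mathcal L^{\otimes\ell}$, with $W^\ell_\emptyset=\{0\}$.

\begin{lemma}\label{lem.split}
Let $q>0$, let $(\gamma_s)$ be admissible, and let $A$ be a nonempty subset of a team. For every $\ell\ge0$, each $G\in W_A^\ell$ can be written as $G=\sum_{j\in A}g_j$ with $g_j\in\ran Q_j$ and $\sum_{j\in A}\|g_j\|^2\le\|G\|^2/\gamma_{|A|}$.
\end{lemma}

We use induction on $\ell$, simultaneously for all $A$. If $\ell=0$ or $|A|=1$, assign all of $G$ to one player. Otherwise let $s=|A|$, and regard $G$ as a function $G(T)$ of the first team with values in $\mathcal L^{\otimes(\ell-1)}$. Such a function lies in $\ran P_j^{\otimes\ell}$ exactly when its values lie in $\ran P_j^{\otimes(\ell-1)}$ and it is constant on the teams that omit $j$. It follows that $G(T)\in W_A^{\ell-1}$, that $G$ takes a constant value $G_0$ on the teams avoiding $A$, and that
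\[
F(T):=G(T)-G_0\in W_{A\cap T}^{\ell-1}.
\]

For $T\supseteq A$, define $g_j(T)$ by applying the induction hypothesis to $G(T)$. For the remaining teams, let $\E'$ denote expectation conditional on $T\not\supseteq A$, and let $X=|T\cap A|$. The induction hypothesis gives decompositions
\[
\E'G=\sum_{j\in A}c_j,\qquad F(T)=\sum_{j\in A\cap T}f_j(T).
\]
Put $f_j(T)=0$ for $j\notin T$, and $g_j(T)=c_j+f_j(T)-\E'f_j$ for $T\not\supseteq A$. Then $\sum_jg_j=G$. Each $g_j$ is constant on the teams that omit $j$, so $g_j\in\ran Q_j$. Moreover,
\begin{equation}\label{eq.cost}
\gamma_s\sum_{j\in A}\E'\|g_j\|^2\le\|\E'G\|^2+\E'\Bigl[\frac{\gamma_s}{\gamma_X}\|F\|^2;\,X>0\Bigr].
\end{equation}
Since $F=0$ when $X=0$, the Cauchy--Schwarz inequality yields
\[
\|\E'F\|^2\le\E'\Bigl[1+\frac{\gamma_s}{\gamma_X-\gamma_s};\,X>0\Bigr]\cdot\E'\Bigl[\Bigl(1-\frac{\gamma_s}{\gamma_X}\Bigr)\|F\|^2;\,X>0\Bigr].
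\]
The first factor is at most $1$ by (\ref{eq.adm}). Hence the last term of (\ref{eq.cost}) is at most
\[
\E'\|F\|^2-\|\E'F\|^2=\E'\|G\|^2-\|\E'G\|^2 .
\]
So the required bound holds conditionally on $T\not\supseteq A$. By construction, it also holds for each $T\supseteq A$. \done

\begin{lemma}\label{lem.adm}
There is an admissible sequence with
\begin{itemize}
\item[(a)] $\gamma_k=q^{k-1}$, if $q>0$;
\item[(b)] $q\gamma_k\ge1/4$, if $p\le1/(4k)$;
\item[(c)] $q\gamma_k\ge e^{-10k^2/n}$, if $\pi$ is symmetric and $k\le n/6$.
\end{itemize}
\end{lemma}

Let $X=|T\cap A|$. We use that $1/(s-x)\le 2x/s$ for $1\le x\le s-1$.

(a) Take $\gamma_s=q^{s-1}$. The left side of (\ref{eq.adm}) is at most $(1-q_A)q/(1-q)\le q\le q_A$.

(b) Take $\gamma_s=1-(s-1)/(2k)$. Since $\E X\le s/(4k)$ and $s\ge2$, the left side of (\ref{eq.adm}) is at most
\[
2k\gamma_s\cdot\frac{2\,\E X}{s}\le\gamma_s\le1-\frac s{4k}\le q_A .
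\]
Finally, $\gamma_k\ge1/2$ and $q\ge1-2kp\ge1/2$.

(c) Let $r=k/(n-2k)$, so that $2r\le3k/n\le1/2$. For teams of size $b\le k$, and $x\le b$, we have $\binom{n-s}{b-x}\le r^x\binom{n-s}{b}$. Hence $\Pr[X=x]\le\binom sx r^xq_A$. Take $\gamma_s=\lambda^{1-s}$ with $\lambda=1/(1-2r)$. Put $u=r\lambda$, so that $\lambda=1+2u$. Then
\[
\frac{\gamma_s}{\gamma_x-\gamma_s}=\lambda^{x-s}\Bigl(1+\frac1{\lambda^{s-x}-1}\Bigr)\le\lambda^{x-s}\Bigl(1+\frac1{2u(s-x)}\Bigr)\le\lambda^{x-s}\Bigl(1+\frac x{us}\Bigr).
\]
The left side of (\ref{eq.adm}) is therefore at most
\[
q_A\lambda^{-s}\bigl[(1+u)^s-1+(1+u)^{s-1}\bigr]\le q_A\,\frac{2(1+u)^s-1}{(1+2u)^s}\le q_A,
\]
where the last step uses the convexity of $y\mapsto(1+y)^s$. Drawing the members of $T$ one at a time shows that $q\ge(1-2r)^k$. Since $1-y\ge4^{-y}$ on $[0,1/2]$, we get $q\gamma_k\ge4^{-6k^2/n}\ge e^{-10k^2/n}$. \done

\begin{lemma}\label{lem.zero}
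Let $q>0$ and let $A$ be a team. If $y_j\in\ran Q_j$ for $j\in A$ and $\sum_{j\in A}y_j=0$, then $y_i=\sum_{j\in A\setminus i}\tau_{ij}$ for some $ij$-local functions $\tau_{ij}=-\tau_{ji}$.
\end{lemma}

Since $q_A>0$, the constant $1$ and the indicators of the individual teams meeting $A$ are linearly independent in $\mathcal L$. So are their $\ell$-fold tensor products $f$. Let $J_f$ be the set of players in $A$ who belong to every team whose indicator occurs in $f$. Then $\ran Q_j$ is spanned by those $f$ with $j\in J_f$. Write $y_j=\sum_{f:j\in J_f}c_{j,f}f$. Linear independence gives $\sum_{j\in J_f}c_{j,f}=0$ for each $f$. Now take
$\tau_{ij}=\sum_{f:\,i,j\in J_f}(c_{i,f}-c_{j,f})f/|J_f|$. \done

\subsubsection{Proof of Theorem \ref{thm.main}}

If $\chi\in\mathcal I$, then $\chi_O$ depends only on the teams meeting $O$. Since the coordinates of $\varphi-\chi$ sum to zero, (\ref{eq.mu}) and (\ref{eq.bern}) give
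\[
\mu(\varphi)^2\le\E_O\|(\varphi-\chi)_O\|^2\le\theta\|\varphi-\chi\|^2 .
\]
This is the lower bound.

For the upper bound, fix an admissible sequence and a set $D\ne\emptyset$. Let $\psi=\Pi_D\varphi$, $\ell=|D|-1$ and $\beta=\mu(\psi)^2/\rho^2$. Single out one coordinate in $D$ and call its team $T$. Regard $\psi_j(T)$ as an element of $\mathcal L^{\otimes\ell}$, that is, as a function of the other teams indexed by $D$. We have $\E\psi_j(T)=0$. Efficiency gives $\sum_j\psi_j(T)=0$, because $v(N)$ is constant. Define
\[
b_j=\E[\psi_j(T)\mid j\notin T],\qquad e_j(T)=\psi_j(T)-b_j,\qquad g_j(T)=Q_je_j(T),
\]
\[
a(T)=\sum_{j\in T}e_j(T),\qquad G(T)=\sum_{j\in T}g_j(T).
\]
We write $\Var a=\E\|a(T)-\E a\|^2$. We first show that $T$ has little effect on players outside it, and that its total effect on its members is nearly the same for all teams.

\begin{claim}\label{cl.out}
$\E\sum_{j\notin T}\|e_j(T)\|^2\le11k\rho\beta$ and $\Var a\le72k^2\beta$.
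\end{claim}

Let $U=T\cup T'$ and $\Delta_j=\psi_j(T)-\psi_j(T')=e_j(T)-e_j(T')$. We use $P_O\otimes Q_O\le P_O\otimes I$ and (\ref{eq.var}), and then (\ref{eq.bern}) together with $(1-\theta)^{2k}\ge1/2$ and $1-\theta\ge3/4$:
\[
\mu(\psi)^2\ge\frac12\E\bigl[\one[O\cap U=\emptyset]\,\|\Delta_O\|^2\bigr]
\ge\frac{3\theta}{16}\,\E\sum_{j\notin U}\|\Delta_j\|^2+\frac{\theta^2}4\,\E\|\Delta_U\|^2 .
\]
Since $\E[\|\Delta_j\|^2;\,j\notin U]=2q_j\,\E[\|e_j(T)\|^2;\,j\notin T]$ and $q_j\ge\rho$, the first assertion follows. We also obtain $\E\|\Delta_U\|^2\le64k^2\beta$. Now
\[
a(T)-a(T')=\Delta_U-\sum_{j\in T'\setminus T}e_j(T)+\sum_{j\in T\setminus T'}e_j(T').
\]
By Cauchy--Schwarz and the independence of $T$ and $T'$, each of the two sums has mean square at most $kp\cdot11k\rho\beta\le4k^2\beta$, because $p\rho\le1/4$. The triangle inequality gives $2\Var a\le(8+2+2)^2k^2\beta$. \done

Next, the payoff of a member of $T$ depends little on teams that omit this member.

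\begin{claim}\label{cl.in}
$\E\sum_{j\in T}\|e_j(T)-g_j(T)\|^2\le22k\beta$.
\end{claim}

Fix $T$. Let $h(B)=\|(I-Q_B)\psi_B(T)\|^2$, $R=O\setminus T$ and $r_j(T)=(I-Q_j)\psi_j(T)$. For $j\in T$, we have $\psi_j=\psi_{R\cup j}-\psi_R$ and $Q_R\le Q_{R\cup j}$. Lemma~\ref{lem.block} with $\eta=1/2$ therefore gives
\[
\|r_j(T)\|^2\le2\,\E_R\|(I-Q_{R\cup j})\psi_j(T)\|^2\le4\,\E_R[h(R\cup j)+h(R)].
\]
Sum over $j\in T$, apply (\ref{eq.add}), and average over $T$. Since $P_O\otimes Q_O\le I\otimes Q_O$, we have $\E_T\E_Oh(O)\le\mu(\psi)^2$. Hence
\[
\E\sum_{j\in T}\|r_j(T)\|^2\le\tfrac{64}3k\,\mu(\psi)^2 .
\]
From $\E\psi_j(T)=0$, we get $e_j(T)-g_j(T)=r_j(T)+\E[r_j;\,j\in T]/q_j$. Consider the seminorm $(\E[\|\cdot\|^2;\,j\in T])^{1/2}$. By Cauchy--Schwarz, the seminorm of the second term is at most $(1-q_j)/q_j$ times that of $r_j$. So the seminorm of $e_j-g_j$ is at most $1/q_j\le1/\rho$ times that of $r_j$. Squaring and summing over $j$ proves the claim. \done

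If $\ell=0$, then $G$ is real-valued, and we put $\alpha_D=\E G$. If $\ell\ge1$, put $\alpha_D=0$.

\begin{claim}\label{cl.G}
$\E\|G(T)-\alpha_D\|^2\le348k^2\beta/q$.
\end{claim}

By Claim~\ref{cl.in}, $\E\|a-G\|^2\le22k^2\beta$. With Claim~\ref{cl.out},
\[
\Var G\le(\sqrt{72}+\sqrt{22})^2k^2\beta\le174k^2\beta .
\]
This settles the case $\ell=0$. For $\ell\ge1$, let $\bar G=\E G(T)\in\mathcal L^{\otimes\ell}$. We have $Q_\emptyset\bar G=0$, because $\psi$ has mean zero in every coordinate in $D$. We also have $Q_TG(T)=G(T)$. Lemma~\ref{lem.block} with $B=\emptyset$, $R=T$ and $\eta=q$ gives
\[
q\|\bar G\|^2\le\E\|(I-Q_T)\bar G\|^2=\E\|(I-Q_T)(\bar G-G(T))\|^2\le\Var G .
\]
Hence $\E\|G\|^2\le(1+1/q)\Var G\le(2/q)\Var G$. \done

\begin{claim}\label{cl.approx}
There is $z^D\in\mathcal Z\cap\ran\Pi_D$ with $\|\psi-\alpha_D\Pi_D\Sh-z^D\|^2\le400k^2\beta/(q\gamma_k)$.
\end{claim}

For each team $T$, Lemma~\ref{lem.split} gives $G(T)-\alpha_D=\sum_{j\in T}\tilde g_j(T)$ with $\tilde g_j(T)\in\ran Q_j$ and $\sum_{j\in T}\|\tilde g_j(T)\|^2\le\|G(T)-\alpha_D\|^2/\gamma_k$. Set
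\[
z_j(T)=g_j(T)-\frac{\alpha_D}{|T|}-\tilde g_j(T)\quad(j\in T),\qquad z_j(T)=0\quad(j\notin T).
\]
Lemma~\ref{lem.zero} applies for each value $A$ of $T$, and $\one[T=A]$ is $ij$-local for $i,j\in A$. Thus $z\in\mathcal Z$.

The residual $e_j(T)-\alpha_D\Sh_j(u_T)-z_j(T)$ equals $e_j(T)$ for $j\notin T$. For $j\in T$, it is the sum of the orthogonal vectors $e_j(T)-g_j(T)$ and $\tilde g_j(T)$. By Claims~\ref{cl.out}--\ref{cl.G}, its squared norm, summed over $j$ and averaged over $T$, is at most
\[
11k\beta+22k\beta+\frac{348k^2\beta}{q\gamma_k}\le\frac{400k^2\beta}{q\gamma_k}.
\]
Apply $\Pi_D$, which does not increase norms. It maps $e$ to $\psi$, because $b_j$ does not depend on $T$. It maps $\alpha_D\Sh(u_T)$ to $\alpha_D\Pi_D\Sh$. So $z^D=\Pi_Dz$ has the required properties. \done

Since $\varphi$ is invariant under permutations of $T_1,\dots,T_m$, the number $\alpha_D$ has the same value $\alpha$ for all singletons $D$. For $|D|\ge2$, we have $\Pi_D\Sh=0$. Hence $\alpha_D\Pi_D\Sh=\Pi_D\Sh^\alpha$ for all $D\ne\emptyset$. The vector $z^\emptyset=\Pi_\emptyset(\varphi-\Sh^\alpha)$ is constant with sum zero, so it lies in $\mathcal Z$. With $z=\sum_Dz^D$, Claim~\ref{cl.approx} and (\ref{eq.sum}) give
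\[
\|\varphi-\Sh^\alpha-z\|\le\frac{20k}{\rho\sqrt{q\gamma_k}}\,\mu(\varphi).
\]
Averaging $z$ over the permutations of $T_1,\dots,T_m$ does not increase the left side. Each transfer $\tau_{ij}$ then depends only on the multiset of teams containing $\{i,j\}$, that is, on $(d^v(T))_{T\supseteq\{i,j\}}$. Setting $\tau_{ij}=0$ at all other lists of dividends, we obtain $\Sh^\alpha+z\in\mathcal I$. The three values of $K$ follow from Lemma~\ref{lem.adm}, with $\rho\ge q$, $\rho\ge3/4$ and $\rho\ge5/6$, respectively.

Finally, let $\pi$ be symmetric and $\varphi$ anonymous. For $\chi\in\mathcal I$ and a permutation $\sigma$ of $N$, the rule $v\mapsto(\chi_{\sigma i}(\sigma v))_{i\in N}$ is as far from $\varphi$ as $\chi$ is. The average of these rules over $\sigma$ is no farther. It equals $\Sh^\alpha$ plus the transfers $\bar\tau_{ij}(v)=\frac1{n!}\sum_\sigma\tau_{\sigma i,\sigma j}(\sigma v)$. The transposition $(ij)$ fixes every coalition containing $\{i,j\}$, so
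\[
\bar\tau_{ij}(v)=\bar\tau_{ji}((ij)v)=\bar\tau_{ji}(v)=-\bar\tau_{ij}(v).
\]
Thus the averaged transfers vanish, which completes the proof.

\subsubsection{Proof of Corollary \ref{cor.prob}}

Given $O$, the gain $\Gamma$ has mean zero and is a function of $m$ independent pairs, each consisting of an original and a reported team. Changing one pair changes $\Gamma$ by at most $2L$. The bounded differences inequality \citep{McDiarmid} gives $\Pr[|\Gamma|>s]\le2e^{-s^2/(2mL^2)}$. Integration yields $\E\Gamma^4\le16m^2L^4$. Write $\mu=\mu(\varphi)$. By symmetry, $\E\Gamma^2=2\mu^2$, and the Paley--Zygmund inequality gives
\[
\Pr[\Gamma\ge\mu]=\frac12\Pr\Bigl[\Gamma^2\ge\frac12\E\Gamma^2\Bigr]\ge\frac{(\E\Gamma^2)^2}{8\,\E\Gamma^4}\ge\frac{\mu^4}{32m^2L^4}.
\]
By Theorem~\ref{thm.main}, $\mu\ge\delta L\sqrt m/K$.

\subsubsection{Proof of Theorem \ref{thm.young}}

For an $\R^n$-valued function $\chi$ of the synergies, let
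\[
\nu(\chi)^2=\E\,\Var\bigl(\chi_O\bigm|O\text{ and the synergies of all coalitions meeting }O\bigr).
\]

\begin{lemma}\label{lem.prod}
Let $v$ have independent synergies of order $k$. If $\chi$ is an anonymous function of the synergies with $\chi_N=0$, then $\|\chi\|\le10k\,\nu(\chi)$.
\end{lemma}

Take the Hoeffding decomposition with respect to the synergies. Its components are indexed by families $\mathcal S$ of coalitions of sizes $2,\dots,k$. Both $\|\cdot\|^2$ and $\nu^2$ add up over the components. The constant component vanishes, since its coordinates are equal and sum to zero.

Let $\psi$ be the component of a nonempty family $\mathcal S$. Then $\psi_N=0$, and
\[
\nu^2:=\nu(\psi)^2=\E h(O),\qquad h(B)=\one[B\text{ avoids some member of }\mathcal S]\,\|\psi_B\|^2 .
\]
Fix $T\in\mathcal S$, let $R=O\setminus T$, and let $A$ be the intersection of the members of $\mathcal S$. Since $\nu^2\ge\frac34\E\|\psi_R\|^2$, equation (\ref{eq.bern}) gives
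\[
\sum_{j\notin T}\|\psi_j\|^2\le8k\nu^2,\qquad\|\psi_T\|^2\le22k^2\nu^2 .
\]
For $j\in T\setminus A$, choose a member of $\mathcal S$ that omits $j$. With probability at least $3/4$, both $R$ and $R\cup j$ avoid it. Hence $\frac34\|\psi_j\|^2\le2\,\E[h(R)+h(R\cup j)]$, and (\ref{eq.add}) gives
\[
\sum_{j\in T\setminus A}\|\psi_j\|^2\le15k\nu^2 .
\]
For $i,j\in A$, the transposition $(ij)$ preserves the distribution of the synergies and fixes every member of $\mathcal S$. Anonymity therefore gives $\psi_i=\psi_j$. Consequently,
\[
\sum_{j\in A}\|\psi_j\|^2\le\|\psi_A\|^2\le2\|\psi_T\|^2+2k\sum_{j\in T\setminus A}\|\psi_j\|^2\le74k^2\nu^2 .
\]
Adding the three sums yields $\|\psi\|^2\le97k^2\nu^2$. \done

By \textbf{TC}, the function $\chi=\varphi-\Sh$ depends only on the synergies. An internal reallocation leaves $\Sh_O$ unchanged, so $\mu(\varphi)=\nu(\chi)$ as in (\ref{eq.mu}). Lemma~\ref{lem.prod} gives the upper bound of Theorem~\ref{thm.young}. The lower bound follows from $\nu(\chi)^2\le\E\chi_O^2\le\theta\|\chi\|^2$.

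\subsubsection{Proof of Theorem \ref{thm.eps}}

As in the exact theory \citep{JMS,BH}, reallocations among three parties lead to Cauchy's equation. We use the theorem of \citet{Hyers}: if $f:\R\to\R$ satisfies $|f(s+t)-f(s)-f(t)|\le\delta$ for all $s,t$, then $|f-\Lambda|\le\delta$ for some additive function $\Lambda$. We also use that an additive function is linear if it is bounded above on an interval, and zero if it is bounded above on $\R$.

Internal reallocations are reversible, so they change the coalition's payoff by at most $\varepsilon$ in either direction. Whether a game lies in $\V$ depends only on its synergies.

\begin{claim}\label{cl.hyers}
For every $v\in\V$, there is an additive function $\Lambda_v$ such that
\[
|\varphi_S(v+x)-\varphi_S(v)-\Lambda_v(x_S)|\le20\varepsilon\quad\text{for all }S\subseteq N\text{ and all }x\text{ with }x_N=0 .
\]
\end{claim}

Let $\emptyset\ne S\ne N$, $x_N=y_N=0$ and $x_S=y_S$. One passes from $v+x$ to $v+y$ by an internal reallocation of $S$ followed by one of $N\setminus S$. By \textbf{E}, this changes $\varphi_S$ by at most $2\varepsilon$. So there is a function $f_S$ with $f_S(0)=0$ and $|\varphi_S(v+x)-\varphi_S(v)-f_S(x_S)|\le2\varepsilon$.

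For a partition of $N$ into nonempty sets $S,S',S''$, efficiency gives
\[
|f_S(s+t)+f_{S'}(-s)+f_{S''}(-t)|\le6\varepsilon .
\]
Subtracting the cases $s=0$ and $t=0$ shows that $|f_S(s+t)-f_S(s)-f_S(t)|\le18\varepsilon$. Hence $f_S$ is within $18\varepsilon$ of an additive function whenever $|S|\le n-2$. The case $t=0$ shows that $S$ and $S'$ have the same additive function. Since $n\ge3$, all singletons share one such function, and then so do all $S$ with $|S|\le n-2$. The case $|S|=n-1$ follows by \textbf{E}, and the cases $S=\emptyset$ and $S=N$ are immediate. \done

\begin{claim}\label{cl.same}
$\Lambda_v$ is the same function $\Lambda$ for all $v\in\V$ with $v(N)=c$.
\end{claim}

Let $w\in\V$ arise from $v$ by lowering the worth of one coalition $S\ne N$. Then $\varphi_S(w+x)\le\varphi_S(v+x)+\varepsilon$ for all $x$. By Claim~\ref{cl.hyers}, $\Lambda_w-\Lambda_v$ is bounded above on $\R$, so it is zero.

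Any two games with total worth $c$ can be lowered to the same game $w^*$, given by $w^*(N)=c$ and $w^*(S)=-C(n-|S|)$ for $\emptyset\ne S\ne N$, with $C>0$ large. Lower one worth at a time, in order of increasing coalition size. This preserves superadditivity. If the union of two disjoint nonempty coalitions has been lowered, then so have both parts, and $w^*$ satisfies the required inequality. Otherwise only the parts can have been lowered. \done

On games with total worth $c$, define
\[
\chi_i(v)=\varphi_i(v)-\frac cn-\Lambda\Bigl(\Sh_i(v)-\frac cn\Bigr).
\]

\begin{claim}\label{cl.chi}
$\|\chi\|\le125k\varepsilon$ for every random game with independent synergies of order $k$ and total worth $c$.
\end{claim}

The function $\chi$ is anonymous, and $\chi_N=0$. Since $\Lambda$ is additive, an internal reallocation of $M$ changes $\chi_M$ by at most $\varepsilon$. By Claim~\ref{cl.hyers}, adding $x$ with $x_N=0$ changes each $\chi_S$ by at most $20\varepsilon$. It therefore changes the vector $\chi$ by at most $40\varepsilon$ in the $\ell^1$ norm, and hence in the Euclidean norm.

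Let $\hat v$ be the game with the synergies of $v$, equal singleton dividends and total worth $c$. Put $\hat\chi(v)=\chi(\hat v)$. Suppose that the synergies of $v$ and $w$ differ only within $M$. Then $\hat w$ arises from $\hat v$ by an internal reallocation of $M$ followed by the addition of some $x$ with $x_N=0$. Hence $\hat\chi_O=-\hat\chi_M$ changes by at most $21\varepsilon$.

A random variable confined to an interval of length $21\varepsilon$ has standard deviation at most $21\varepsilon/2$. So $\nu(\hat\chi)\le21\varepsilon/2$, and Lemma~\ref{lem.prod} gives $\|\hat\chi\|\le105k\varepsilon$. Since $k\ge2$, we obtain $\|\chi\|\le105k\varepsilon+40\varepsilon\le125k\varepsilon$. \done

\begin{claim}\label{cl.lin}
$\Lambda(t)=\alpha t$ for some $\alpha$ with $|\alpha-1|\le20\varepsilon/|c|$.
\end{claim}

For $t>0$, consider the random synergies
\[
d(T)=2^nt\,\one[|T|=2]+(-1)^{|T|}t\,\xi_T,
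\]
where the $\xi_T$ are independent and uniform on $\{0,1\}$. All resulting games are superadditive, because the gain from merging two coalitions is a sum of synergies that includes at least one pair.

Let $v_t$ be the symmetric game with all $\xi_T=0$ and total worth $c$. Let $w_t$ arise from $v_t$ by lowering the worth of $\{1\}$ by $t$. Its synergies are those with $\xi_T=\one[1\in T]$. We can choose singleton dividends so that the random game has total worth $c$ and equals $w_t$ with probability at least $2^{-2^n}$. By Claim~\ref{cl.chi} with $k=n$, the number $|\chi_1(w_t)|$ is bounded independently of $t$.

Now $\Sh_1(w_t)=(c-t)/n$, and $\varphi_1(w_t)\le\varphi_1(v_t)+\varepsilon=c/n+\varepsilon$. So $\Lambda(-t/n)$ is bounded above for $t>0$, and $\Lambda$ is linear, with some slope $\alpha$. By \textbf{N} and \textbf{E}, we have $\varphi_1(cu_1)-\varphi_1(cu_2)=c$. Claim~\ref{cl.hyers} then gives $|c-\alpha c|\le20\varepsilon$. \done

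We conclude that $\varphi-\Sh=\chi+(\alpha-1)(\Sh-\ED)$. Claims~\ref{cl.chi} and~\ref{cl.lin} give the first bound. In a monotone game, the Shapley payoffs are nonnegative and sum to $c$, so $\|\Sh-\ED\|\le c$. Since $k\ge2$, the second bound follows.

\subsection{Counterexamples}\label{sec.counter}

\subsubsection{Proof of Theorem \ref{thm.sharp}}

For teams $S$ and $T$, let $X=|S\cap T|$ and
\[
\psi_i(S,T)=\frac{\one[i\in S\cap T]}{X}-\frac1n\quad\text{if }X>0,\qquad\psi_i(S,T)=0\quad\text{if }X=0 .
\]
Define $\varphi=\Sh+\sum_{s<t}\psi(T_s,T_t)$ on the games that the model generates, and $\varphi=\Sh$ elsewhere. A game determines its multiset of teams, so the rule is well defined. It satisfies \textbf{E} and \textbf{An}.

For independent random teams $S$ and $T$, let $\omega=\Pr[X>0]$ and $\kappa=\E X=k^2/n$. Then $\omega\ge k/n$ and $1-\omega\le(1-k/n)^k\le e^{-\kappa}$.

Up to terms determined by the teams meeting $O$, the payoff $\varphi_O$ equals $-|O|/n$ times the number of intersecting pairs of teams. The indicators of these pairs are uncorrelated, since $\Pr[X>0\mid S]=\omega$ for every $S$. Also, $\E(|O|/n)^2\le\theta^2+\theta/n\le1/(8k^2)$. By (\ref{eq.mu}),
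\[
\mu(\varphi)^2\le\binom m2\frac{\omega(1-\omega)}{8k^2}.
\]

To bound the distance, note that $\E[\psi_i\mid S]=\omega(\one[i\in S]/k-1/n)$ and $\E\psi_i=0$. By Cauchy--Schwarz, $\E[1/X;\,X>0]\ge\omega^2/\kappa$. For $|D|=2$, it follows that
\[
\|\Pi_D\varphi\|^2=\E\Bigl[\frac1X-\frac1n;\,X>0\Bigr]-2\omega^2\Bigl(\frac1k-\frac1n\Bigr)\ge\omega^2\Bigl(\frac1\kappa-\frac3k\Bigr)\ge\frac{\omega^2}{2\kappa},
\]
where we used $\omega/n\le\omega^2/k$ and $k\le n/6$. Since $\Pi_D\Sh^\alpha=0$ for $|D|=2$, the last statement of Theorem~\ref{thm.main} gives
\[
\dist(\varphi,\mathcal I)^2\ge\binom m2\frac{\omega^2}{2\kappa}\ge4k^2\,\frac{e^\kappa-1}{\kappa}\,\mu(\varphi)^2\ge4k^2e^{\kappa/2}\mu(\varphi)^2 .
\]
The first of these inequalities also shows that the distance is positive.

\subsubsection{Games of total worth zero}

Let $\varphi(v)=\Sh(v)$ if $v(N)\ne0$, and $\varphi(v)=0$ if $v(N)=0$. This rule satisfies \textbf{E}, \textbf{An} and \textbf{N}. It is $0$-immune: the only manipulation that changes $v(N)$ is a reduction of the worth of $N$ itself, which is unprofitable by efficiency. Yet the rule differs from the Shapley value at the superadditive game $u_1-u_2$. Hence games with $v(N)=0$ must be excluded in Theorem~\ref{thm.eps}, and also in the uniqueness statements of Theorems~2 and~4 in the 2023 version of \citet{BH}.

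\begin{thebibliography}{99}\small
\bibitem[Basteck and Huettner(2023)]{BH} Basteck, C., Huettner, F., 2023. Coalitional manipulations and immunity of the Shapley value. arXiv:2310.20415.
\bibitem[Carlen et al.(2003)]{CCL} Carlen, E.A., Carvalho, M.C., Loss, M., 2003. Determination of the spectral gap for Kac's master equation and related stochastic evolution. Acta Mathematica 191, 1--54.
\bibitem[Casajus and Huettner(2014)]{CH} Casajus, A., Huettner, F., 2014. Weakly monotonic solutions for cooperative games. Journal of Economic Theory 154, 162--172.
\bibitem[Efron and Stein(1981)]{ES} Efron, B., Stein, C., 1981. The jackknife estimate of variance. Annals of Statistics 9, 586--596.
\bibitem[Friedgut et al.(2011)]{FKKN} Friedgut, E., Kalai, G., Keller, N., Nisan, N., 2011. A quantitative version of the Gibbard--Satterthwaite theorem for three alternatives. SIAM Journal on Computing 40, 934--952.
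\bibitem[Gon\c{c}alves-Dosantos et al.(2026)]{GMS} Gon\c{c}alves-Dosantos, J.C., Mart\'inez, R., S\'anchez-Soriano, J., 2026. Null player neutrality in TU-games: Egalitarian and Shapley solutions. arXiv:2605.20113.
\bibitem[Hoeffding(1948)]{Hoeffding} Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Annals of Mathematical Statistics 19, 293--325.
\bibitem[Hyers(1941)]{Hyers} Hyers, D.H., 1941. On the stability of the linear functional equation. Proceedings of the National Academy of Sciences 27, 222--224.
\bibitem[Isaksson et al.(2012)]{IKM} Isaksson, M., Kindler, G., Mossel, E., 2012. The geometry of manipulation: A quantitative proof of the Gibbard--Satterthwaite theorem. Combinatorica 32, 221--250.
\bibitem[Joosten(1996)]{Joosten} Joosten, R., 1996. Dynamics, Equilibria, and Values. Ph.D. thesis, Maastricht University.
\bibitem[Ju et al.(2007)]{JMS} Ju, B.-G., Miyagawa, E., Sakai, T., 2007. Non-manipulable division rules in claim problems and generalizations. Journal of Economic Theory 132, 1--26.
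\bibitem[Kalai(2002)]{Kalai} Kalai, G., 2002. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. Advances in Applied Mathematics 29, 412--426.
\bibitem[McDiarmid(1989)]{McDiarmid} McDiarmid, C., 1989. On the method of bounded differences. In: Surveys in Combinatorics. Cambridge University Press, 148--188.
\bibitem[Mossel and R\'acz(2015)]{MR} Mossel, E., R\'acz, M.Z., 2015. A quantitative Gibbard--Satterthwaite theorem without neutrality. Combinatorica 35, 317--387.
\bibitem[Shapley(1953)]{Shapley} Shapley, L.S., 1953. A value for $n$-person games. In: Contributions to the Theory of Games II. Princeton University Press, 307--317.
\bibitem[Young(1985)]{Young} Young, H.P., 1985. Monotonic solutions of cooperative games. International Journal of Game Theory 14, 65--72.
\bibitem[Zhao et al.(2018)]{Zhao} Zhao, K., Mahboobi, S.H., Bagheri, S.R., 2018. Shapley value methods for attribution modeling in online advertising. arXiv:1804.05327.
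\bibitem[Zhou(1991)]{Zhou} Zhou, L., 1991. A weak monotonicity property of the nucleolus. International Journal of Game Theory 19, 407--411.
\end{thebibliography}

\end{document}
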